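# Sample size for variable selection in high-dimensional logistic regression with block-missing discrete covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When no subject is measured on every modality, a common strategy is to learn a sparse graphical model from pairs of covariates and use it to fill the missing blocks. We determine what any strategy can achieve in sparse logistic regression with $p$ discrete covariates. The covariates take boundedly many values, have a well-conditioned covariance matrix, and follow a pairwise graphical model with bounded degree and unrestricted interaction strengths. Fix $K$ modalities and $2\le m\le K$, and observe $N$ subjects on each set of $m$ modalities. The model is then identified. However, if the constants defining the class are large enough, the minimax $N$ for sign recovery is of order $\log p$ when $m\ge\lceil K/2\rceil+1$ and lies between $e^{cp}$ and $e^{Cp\log p}$ otherwise. The exponential lower bound also holds for every design in which some three modalities are never observed together. If the response and covariates jointly follow an Ising model whose degree and parameters are bounded by a large constant, and $2\le m<K/2$, the minimax $N$ equals $p$ up to logarithmic factors.

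**KEYWORDS**

block-wise missingness, graphical model, Ising model, minimax lower bound, secret sharing, sign consistency

## 1 | INTRODUCTION

Biomedical studies often collect covariates in modalities, such as imaging, genotyping and proteomics. Cost and consent determine which modalities a subject receives, so data are missing in blocks, and a pooled dataset may contain no complete case. A basic question is how much the observed blocks must overlap before variable selection is possible with far fewer subjects than covariates.

For linear regression, overlap in pairs is enough, because least squares involves only second moments. Yu et al. (2020) built a sparse estimator on this fact. Xue and Qu (2021) combined several imputations through estimating equations, and Risebrow and Berrett (2026) studied minimax rates. He et al. (2023) carried the pairwise approach to generalized linear models. They estimate a sparse precision matrix from pairwise-complete moments, impute conditional means and run the Lasso. Their sign consistency theorem allows $\log p$ to grow as a power of the smallest pairwise sample size, under conditions on the imputed design. A Gaussian graphical model motivates their procedure but is not needed to run it. This raises the question of whether pairwise overlap and a sparse covariate graph are enough in general.

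Existing work does not settle this question. With complete data, bounded-degree Ising models with bounded parameters can be learned from $O(\log p)$ subjects (Klivans & Meka, 2017; Vuffray et al., 2016). Goel et al. (2019) treated Ising models with independently missing entries. Under independent missingness, Choudhury et al. (2026) gave upper and lower bounds for logistic regression with an unknown covariate law. In that setting every small set of covariates is sometimes observed together, which fails for block-missing data. Bresler et al. (2014) and Montanari (2015) showed that recovering a binary graphical model from its sufficient statistics is computationally hard, and Jayakumar et al. (2026) showed that higher moments remove this difficulty. Those hardness results concern running time. They give no lower bound on the number of subjects when each subject reveals a fixed fraction of all covariates.

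This study makes three contributions. First, for discrete covariates with a sparse pairwise graph and a well-conditioned covariance matrix, we show that variable selection can require exponentially many subjects although the model is identified. This happens whenever some three modalities are never observed together, which includes the design without complete cases used by He et al. (2023). Second, we give a condition on the design under which $O(\log p)$ subjects suffice, without any graphical assumption. The two results give an exact threshold for balanced designs, and they classify all pairwise overlapping designs with at most four modalities. Third, since the exponential bound uses very strong interactions, we also study sparse Ising models with bounded parameters. If all pairs are observed but no two patterns jointly cover the modalities, the required sample size is $p$ up to logarithmic factors. Both lower bounds require the constants defining the model classes to be large enough.

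Section 2 introduces the models and the estimator. Section 3 states the theorems, and Section 4 applies them to particular designs. Section 5 concludes. All proofs are in the Appendix.

## 2 | MOTIVATION AND METHODOLOGY

Write $[K]=\{1,\dots,K\}$. For a set $A$ of modalities, $x_A$ denotes the covariates in those modalities. Positive constants $c$ and $C$ may change from line to line. They depend only on the design and on the constant $\Gamma$ below.

### 2.1 | Background and problem setup

The covariates $x=(x_1,\dots,x_p)$ are divided into $K$ modalities of $p/K$ covariates each. The response $y\in\{\pm1\}$ follows the logistic model

$$
P(y\mid x)=\frac{\exp\{y(\alpha+\beta^\top x)\}}{2\cosh(\alpha+\beta^\top x)}. \tag{1}
$$

A *design* is a fixed list of patterns $A_1,\dots,A_R\subseteq[K]$, with missing sets $M_r=[K]\setminus A_r$. For each $r$ we observe $N$ independent copies of $(y,x_{A_r})$, and the groups are independent. Thus the data are missing completely at random.

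Fix an integer $\Gamma\ge2$. The class $\mathcal G$ consists of the laws satisfying the following.

- The vector $x\in\{-\Gamma,\dots,\Gamma\}^p$ has mass function proportional to $\exp\{\sum_j\psi_j(x_j)+\sum_{\{j,l\}\in\mathcal E}\psi_{jl}(x_j,x_l)\}$. The potentials are real valued, and the graph $\mathcal E$ has degree at most $\Gamma$.
- The eigenvalues of $\operatorname{Cov}(x)$ lie in $[1/\Gamma,\Gamma]$.
- Model (1) holds with $|\alpha|+\|\beta\|_1\le\Gamma$, and every nonzero $|\beta_j|$ is at least $1/\Gamma$.

The class $\mathcal I$ consists of the Ising models for $(y,x)\in\{\pm1\}^{p+1}$ with degree at most $\Gamma$, fields in $[-\Gamma,\Gamma]$, and nonzero interactions of absolute value in $[1/\Gamma,\Gamma]$. Here (1) holds with $\beta_j$ equal to the interaction between $y$ and $x_j$.

Put $\theta=(\alpha,\beta)$ and $\tilde x=(1,x)$, and assign the constant coordinate, indexed by $0$, to modality 1. In both classes,

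$$
\|x\|_\infty\le\Gamma,\qquad \|\theta\|_1\le\Lambda:=\Gamma(\Gamma+1),\qquad \operatorname{Var}(v^\top x)\ge c\|v\|_\infty^2\ \text{ for all }v. \tag{2}
$$

For $\mathcal I$, the last bound holds because each spin has conditional variance at least $c$ given the others.

For a class $\mathcal P$, let $N^*(\mathcal P)$ be the least $N$ for which some estimator satisfies $P\{\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta)\}\ge2/3$ under every law in $\mathcal P$. No limit is placed on computation.

### 2.2 | Estimation by splitting the odds

The odds in (1) factor over modalities. For $S\subseteq[K]$ and a candidate $v\in\mathbb R^{p+1}$, define

$$
\Psi_j(v)=E\big[\tilde x_j\mathbf 1\{y=-1\}e^{2v_S^\top\tilde x_S}\big]-E\big[\tilde x_j\mathbf 1\{y=1\}e^{-2v_{S^c}^\top\tilde x_{S^c}}\big]. \tag{3}
$$

Then $\Psi(\theta)=0$ for every covariate law. If coordinate $j$ belongs to modality $k$, the first term involves only $S\cup\{k\}$ and the second only $S^c\cup\{k\}$. The two terms can therefore be estimated from different subjects.

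**Algorithm 1.** Variable selection by splitting the odds

Input: the data, $\Gamma$, and a set $S$ satisfying Condition 2 below.

1. Set $V=0\in\mathbb R^{p+1}$ and $\kappa=\{\log(2p+2)/N\}^{1/2}$.
2. For $i=1,\dots,N$:
   - Set $v^{(i)}_j=-\Lambda\sinh(\kappa V_j)/\sum_{l=0}^p\cosh(\kappa V_l)$ for all $j$.
   - Form an estimate $G^{(i)}$ of $\Psi(v^{(i)})$ by evaluating each term of (3) on the $i$th subject of a pattern containing the modalities it needs.
   - Add $G^{(i)}$ to $V$.
3. Let $\bar v=N^{-1}\sum_i v^{(i)}$ and $\hat\beta_j=\bar v_j\mathbf 1\{|\bar v_j|>1/(2\Gamma)\}$ for $j\ge1$.

Output: $\hat\beta$.

Estimating functions of the form (3) appear in Tan (2019) for complete data. Choudhury et al. (2026) also combine an estimating equation with stochastic approximation. The update is the exponentiated gradient method of Kivinen and Warmuth (1997), versions of which were used for Ising models by Klivans and Meka (2017) and Goel et al. (2019).

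### 2.3 | Why a sparse graph does not replace overlap

A pairwise graphical model is determined by its pairwise margins, so two such models cannot agree exactly on all patterns. They can, however, agree almost exactly. We construct covariates that record a computation shared among the modalities. The computation carries a hidden sign $z$, which sets the joint law of the few relevant covariates so as to mask a change in $\beta$. Single-site potentials select the value of $z$, but they act only through a sum of widely dispersed terms, and each pattern misses one of these terms.

The shared computation follows Goldreich et al. (1987) and Maurer (2006). To keep interactions bounded, we use the noisy circuits of von Neumann (1956) and Pippenger (1985). Bogdanov et al. (2008) and Risteski and Vuong (2026) embedded computations in graphical models to prove computational hardness. Here the embedding yields statistical lower bounds.

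## 3 | THEORETICAL RESULTS

All of our conditions concern the design alone. In Conditions 3 and 4, the two patterns may coincide.

**Condition 1.** (Pairwise overlap) Every two modalities lie in a common pattern.

Condition 1 is the requirement of Yu et al. (2020) and He et al. (2023) that the smallest pairwise sample size be positive.

**Condition 2.** (Split) There is $S\subseteq[K]$ such that, for every $k\in[K]$, each of $S\cup\{k\}$ and $S^c\cup\{k\}$ is contained in some pattern.

Condition 2 makes (3) estimable. When $K\ge4$, it does not require complete cases.

**Condition 3.** (Thin overlap) There is a set $\mathcal K$ of at least three modalities such that any two patterns that jointly cover $\mathcal K$ share at most one element of $\mathcal K$.

Condition 3 holds if some three modalities lie in no common pattern, by taking $\mathcal K$ to be those three.

**Condition 4.** (No covering pair) No two patterns jointly cover $[K]$. Equivalently, $M_r\cap M_{r'}\ne\emptyset$ for all $r,r'$.

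Condition 4 is the $Q^2$ condition of secure computation (Hirt & Maurer, 2000).

**Theorem 1.** *(Logarithmic sample size) Under Condition 2, Algorithm 1 uses $O(Np)$ operations. For every law that satisfies (1) and (2) and whose nonzero $|\beta_j|$ are at least $1/\Gamma$,*

$$
P\{\operatorname{sgn}(\hat\beta)\neq\operatorname{sgn}(\beta)\}\le C\sqrt{\log p/N}.
$$

*For large $p$, both $N^*(\mathcal G)$ and $N^*(\mathcal I)$ lie between $c\log p$ and $C\log p$.*

Theorem 1 attains the order of sample size needed with complete data.

**Theorem 2.** *(Exponential sample size) For large $p$, the following hold.*

*(a) Under Condition 1, $N^*(\mathcal G)\le\exp(Cp\log p)$.*

*(b) Under Condition 3, there is $\Gamma_0$, depending only on the design, such that $N^*(\mathcal G)\ge\exp(cp)$ whenever $\Gamma\ge\Gamma_0$.*

The two laws used in part (b) have bounded covariates, and their covariance and precision matrices are diagonal apart from one block of size at most $2K$. This does not contradict Theorem 2 of He et al. (2023), whose Conditions 5–7 concern the imputed design. It shows that such conditions cannot be replaced by sparsity and eigenvalue assumptions, for their estimator or any other.

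**Theorem 3.** *(Nearly linear sample size with bounded parameters) Assume Condition 1. For large $p$, the following hold.*

*(a) $N^*(\mathcal I)\le Cp\log p$.*

*(b) Under Condition 4, there is $\Gamma_0$, depending only on the design, such that $N^*(\mathcal I)\ge p/(\log p)^C$ whenever $\Gamma\ge\Gamma_0$.*

Thus selection with $N\le p^{1-\epsilon}$ can be impossible even when every single-site conditional probability is bounded away from zero and one. Both lower bounds also apply to the total sample size when patterns are chosen adaptively from the design, since $N$ subjects per pattern can simulate any adaptive study of $N$ subjects.

## 4 | EXAMPLES

The *balanced design* consists of all sets of $m$ modalities, where $2\le m\le K$. It satisfies Condition 1. It satisfies Condition 2 when $m\ge\lceil K/2\rceil+1$, with $|S|=\lceil K/2\rceil$. Two patterns that cover $[K]$ share $2m-K$ modalities, so Condition 3 holds when $m\le\lceil K/2\rceil$, and Condition 4 holds when $m<K/2$.

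**Corollary 1.** *For the balanced design and fixed $\Gamma\ge\Gamma_0$, the minimax sample sizes as $p\to\infty$ are as follows.*

| Modalities per subject | $N^*(\mathcal G)$ | $N^*(\mathcal I)$ |
|---|---|---|
| $m\ge\lceil K/2\rceil+1$ | $\asymp\log p$ | $\asymp\log p$ |
| $m=\lceil K/2\rceil\ge2$ | $\exp(p^{1+o(1)})$ | at most $Cp\log p$ (order not determined) |
| $2\le m<K/2$ | $\exp(p^{1+o(1)})$ | $p^{1+o(1)}$ |

For $K\le4$, every design satisfying Condition 1 is classified on $\mathcal G$. Either some three modalities lie in no pattern and Condition 3 holds, or no such triple exists and Condition 2 holds.

Setting (II) of He et al. (2023) observes three modalities in pairs, so it requires $e^{cp}$ subjects over $\mathcal G$ when $\Gamma\ge\Gamma_0$. Their Setting (I) adds complete cases, and then $O(\log p)$ subjects suffice. With four modalities, $O(\log p)$ subjects on each of the four triples suffice, although no case is complete.

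## 5 | CONCLUSION

For discrete covariates, pairwise overlap and a sparse pairwise graph identify a logistic regression, but they do not guarantee selection in high dimensions. In balanced designs, uniform selection over $\mathcal G$ changes from exponentially costly to logarithmically costly at $\lceil K/2\rceil+1$ modalities per subject.

The lower bounds are worst-case statements, and the laws that attain them are highly structured. They do not apply to Gaussian covariates or to classes with very weak dependence. Two cases are not settled here. One is the order of $N^*(\mathcal I)$ at $m=\lceil K/2\rceil$, which includes three modalities observed in pairs. The other is that of unbalanced designs with $K\ge5$ satisfying neither Condition 2 nor Condition 3.

## APPENDIX: PROOFS

### A.1 | Proof of Theorem 1

Since $P(y=1\mid x)=P(y=-1\mid x)e^{2\theta^\top\tilde x}$,

$$
\Psi(v)=E\big[\tilde x\,P(y=-1\mid x)\,e^{-2v_{S^c}^\top\tilde x_{S^c}}\big(e^{2v^\top\tilde x}-e^{2\theta^\top\tilde x}\big)\big].
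$$

For $\|v\|_1\le\Lambda$ all exponents are bounded. Hence, by (2),

$$
(v-\theta)^\top\Psi(v)\ge cE\{(v-\theta)^\top\tilde x\}^2\ge c\max_{j\ge1}|v_j-\beta_j|^2. \tag{4}
$$

The iterates satisfy $\|v^{(i)}\|_1\le\Lambda$ and $\|G^{(i)}\|_\infty\le C$. The quantity $\log\sum_j\cosh(\kappa V_j)$ starts at $\log(p+1)$. By Hoeffding's lemma, step $i$ increases it by at most $-\kappa v^{(i)\top}G^{(i)}/\Lambda+C\kappa^2$. Its final value is at least $\kappa\|V\|_\infty-\log2\ge-\kappa\theta^\top V/\Lambda-\log 2$. Therefore

$$
\sum_{i=1}^N(v^{(i)}-\theta)^\top G^{(i)}\le C\sqrt{N\log p}.
$$

Given the past, $G^{(i)}$ has mean $\Psi(v^{(i)})$. Taking expectations and using (4) and convexity gives $E\max_{j\ge1}|\bar v_j-\beta_j|^2\le C\sqrt{\log p/N}$. Markov's inequality gives the stated bound.

For the lower bound, take independent covariates with a fixed admissible law, and place one coefficient $1/\Gamma$ at a uniformly random position. The covariates carry no information about the position, and each response carries at most $\log2$. Fano's inequality gives $RN\ge c\log p$. ∎

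### A.2 | Proofs of Theorems 2(a) and 3(a)

Under Condition 1, all one-variable and two-variable cell probabilities of $(y,x)$ can be estimated within $\delta=C\sqrt{\log p/N}$, simultaneously with probability $2/3$. Choose any law in the class whose cell probabilities are within $\delta$ of these estimates. It suffices to show that two laws whose cell probabilities differ by at most $2\delta$ satisfy $\|\beta-\beta'\|_\infty<1/\Gamma$.

*The class $\mathcal G$.* Let $P,P'$ be the two covariate laws. Let $T(x)\in\{0,1\}^D$ list the cell indicators of the vertices and edges of the union of their graphs, so $D\le Cp$. The function $\log P-\log P'$ is linear in $T$. Thus the system

$$
\operatorname{sgn}\{P(x)-P'(x)\}\,v^\top T(x)\ge1\qquad\text{for all $x$ with }P(x)\ne P'(x)
$$

is feasible. Its coefficients lie in $\{0,\pm1\}$. Cramer's rule, applied to a minimal face of the solution set, gives a solution with $\|v\|_\infty\le D!$. (This is the classical weight bound for threshold functions; see Muroga et al., 1961.) Hence

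$$
\|P-P'\|_1\le v^\top(E_PT-E_{P'}T)\le 2\delta D\cdot D!.
$$

Next, $E(y\tilde x)=E_P\{\tilde x\tanh(\theta^\top\tilde x)\}$. Subtract the corresponding identity for the second law and multiply by $\theta-\theta'$. By (2),

$$
C\delta\ge E_P\big[(\theta-\theta')^\top\tilde x\,\{\tanh(\theta^\top\tilde x)-\tanh(\theta'^\top\tilde x)\}\big]-C\|P-P'\|_1\ge c\|\beta-\beta'\|_\infty^2-C\|P-P'\|_1.
$$

So $\delta=\exp(-Cp\log p)$ is small enough.

*The class $\mathcal I$.* Let $\Delta$ be the difference of the two Ising parameter vectors. Let $T$ be the vector of spins $\sigma_i$ and products $\sigma_i\sigma_j$. Then $\Delta^\top(ET-E'T)$ is the average of $\operatorname{Var}(\Delta^\top T)$ along the segment joining the two parameter vectors.

The union graph has degree at most $2\Gamma$, so it has an independent set $\mathcal J$ with $\sum_{i\in\mathcal J}(\Delta_i^2+\sum_j\Delta_{ij}^2)\ge c\|\Delta\|_2^2$. Conditioning on the spins outside $\mathcal J$ gives

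$$
\operatorname{Var}(\Delta^\top T)\ge c\sum_{i\in\mathcal J}E\Big(\Delta_i+\sum_j\Delta_{ij}\sigma_j\Big)^2\ge c\|\Delta\|_2^2.
$$

The last step holds because each configuration of the neighbors of $i$ has probability at least $c$. Since $\Delta$ has at most $Cp$ nonzero entries, $c\|\Delta\|_2^2\le C\delta\sqrt p\,\|\Delta\|_2$. So $\delta=c/\sqrt p$ is small enough. ∎

### A.3 | Sharing a computation among modalities

For each lower bound we construct two laws whose coefficient signs differ and whose full samples are at total variation distance less than $1/3$. No estimator can then succeed with probability $2/3$ under both.

A *circuit* consists of fair coins and NAND gates, with bounded fan-out. Any Boolean circuit of bounded fan-in can be put in this form with a constant-factor increase in size. Each output bit is addressed to a modality. Write $u$ for the outputs and $u_A$ for those addressed to modalities in $A$.

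Under Condition 3 or 4, each $M_r$ is nonempty. Fix $k(r)\in M_r$ and place a *player* $r$ in modality $k(r)$. In the *shared execution*, every wire $a$ is written as $a=a_1\oplus\dots\oplus a_R$, and player $r$ holds the share $a_r$.

- For a coin, the shares are independent fair bits.
- For a gate $g=1\oplus ab$ and each ordered pair $(r,r')$, draw bits $(d_{rr'},d'_{rr'})$ uniformly subject to $d_{rr'}\oplus d'_{rr'}=a_rb_{r'}$. Player $r$ holds $d_{rr'}$ and player $r'$ holds $d'_{rr'}$. Set $g_r=\mathbf 1\{r=1\}\oplus\bigoplus_{r'}(d_{rr'}\oplus d'_{r'r})$. These shares sum to $1\oplus ab$.
- For an output, the modality addressed stores copies of its $R$ shares and their sum.

**Lemma 1.** *Let $Z_r$ collect all bits held by players other than $r$, not counting the output copies. Then $Z_r$ is independent of the values of the circuit's coins. The bits located in $A_r$ are a function of $(Z_r,u_{A_r})$.*

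*Proof.* By induction over gates, $Z_r$ is a function of the other players' shares of the coins, the bits $d_{r'r''}$ with $r'\ne r$, and the bits $d'_{rr''}$ with $r''\ne r$. This list omits one share of each coin and contains at most one bit from each pair $(d,d')$. Given the coin values, it therefore consists of independent fair bits. Player $r$ is not located in $A_r$. Its share of an output addressed to $A_r$ is determined by that output and $Z_r$. ∎

### A.4 | Proof of Theorem 2(b)

We first find two regressions of fixed dimension that agree on every pattern. For $k\in\mathcal K$, let $U_k=(a_k,h_k)\in\{\pm1\}\times\{-2,\dots,2\}$ be two covariates in modality $k$, and put $H=\sum_kh_k$.

**Lemma 2.** *Under Condition 3, there are $B,\epsilon>0$ and strictly positive laws $Q_-,Q_+$ of $U$ with the following property. If $y$ follows (1) with linear predictor $\eta_-=B\sum_ka_k$ under $Q_-$ and $\eta_+=\eta_-+\epsilon H$ under $Q_+$, then the two laws of $(y,U_{A_r\cap\mathcal K})$ coincide for every $r$.*

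*Proof.* In this proof, a missing set means one of the nonempty sets $M_r\cap\mathcal K$. We seek positive functions $\mu,\nu$ such that $\mu e^{y\eta_-}$ and $\nu e^{y\eta_+}$ have equal sums over $U_M$ for every missing set $M$. Their total masses then agree, and normalizing gives the two joint laws.

For $\sigma\in\{\pm1\}^{\mathcal K}$, define

$$
\hat f(\sigma,h)=\sum_af(a,h)\prod_ke^{B(\sigma_ka_k-1)}.
$$

This transform is invertible in each coordinate and tends to the identity as $B\to\infty$. Our requirement is equivalent to

$$
\sum_{h_M}\{\hat\mu(\sigma,h)-e^{y\epsilon H}\hat\nu(\sigma,h)\}=0\quad\text{whenever }\sigma_k=y\text{ for all }k\in M. \tag{5}
$$

System (5) does not involve $B$. It suffices to solve it for each $\sigma$ with strictly positive $\hat\mu,\hat\nu$ and a common $\epsilon$, because $\mu,\nu$ are then positive for large $B$.

The vector $\sigma$ divides $\mathcal K$ into two sign classes. If the class of sign $-y$ contains no missing set, take $\hat\nu=1$ and $\hat\mu=e^{y\epsilon H}$.

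Suppose now that both classes contain missing sets. By Condition 3, two disjoint missing sets together omit at most one element of $\mathcal K$. So one class $S$ contains no missing set other than $S$ itself, and each missing set in the other class $S'$ omits at most one element of $S'$. We may assume $|S'|\ge2$, since otherwise the classes can be exchanged. Let $y$ be the sign on $S$.

Fix $k\in S$ and a cyclic permutation $j\mapsto j^+$ of $S'$. Let $e_j$ be the unit vectors and write $[v]=\mathbf 1\{h=v\}-\mathbf 1\{h=-v\}$. Define

$$
\rho(h)=H+5^{|\mathcal K|-1}\sum_{j\in S'}\big(2[2e_k+e_{j^+}-2e_j]+3[2e_k-e_j]\big).
$$

Each bracketed vector has coordinate sum one. Hence $\rho=0$ when $H=0$, and $\rho/H\ge1$ otherwise. For $j\in S'$, the sums of $\rho$ over $\{h_j=2\}$ and $\{h_j=1\}$ are proportional to $2-2$ and $1+2-3$. Since $\rho$ is odd, its whole $h_j$-margin vanishes.

Let $\bar\rho$ be the average of $\rho$ over $h_S$. Set

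$$
\hat\nu=\frac{\epsilon\rho}{2\sinh(\epsilon H)}\ \text{ if }H\neq0,\qquad \hat\nu=1\ \text{ if }H=0,\qquad \hat\mu=e^{-y\epsilon H}\hat\nu+y\epsilon\bar\rho .
$$

Both functions are positive for all small $\epsilon$. The difference $\hat\mu-e^{y\epsilon H}\hat\nu=y\epsilon(\bar\rho-\rho)$ sums to zero over $h_S$. The difference $\hat\mu-e^{-y\epsilon H}\hat\nu=y\epsilon\bar\rho$ sums to zero over $h_{S'\setminus\{j\}}$ for each $j\in S'$, and hence over $h_{S'}$. This proves (5). ∎

The laws $Q_\pm$ need not be pairwise graphical models. We now realize them approximately as margins of such models, without revealing which one is in use.

*The circuit.* Draw a fair sign $z$ and independent uniform integers $\omega_1,\dots,\omega_{R-1}\in\{0,\dots,2^L-1\}$. Set

$$
\omega_R=R2^L+z-\sum_{r<R}\omega_r .
$$

Using $L$ further coins, draw $U$ from $Q_z$ up to total variation error $C2^{-L}$. Address the binary digits of $\omega_r$ to $k(r)$, and a binary code of $U_k$ to $k$. The circuit has $O(L)$ gates.

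Given $z=\zeta$, let $y$ have linear predictor $\eta_\zeta$. The two conditional laws of $(\omega_{r'})_{r'\ne r}$ differ by at most $2^{1-L}$ in total variation. Indeed, they are equal for $r=R$, and for $r<R$ they depend on $z$ only through $z-\omega_r$. By Lemmas 1 and 2, the joint laws of $y$ and all bits located in $A_r$ differ by at most $C2^{-L}$ between $\zeta=1$ and $\zeta=-1$.

*The graphical model.* The shared execution is an injective function of independent fair bits, namely the coin shares and the $d_{rr'}$. It is therefore uniform on the solutions of its defining equations. Each equation involves boundedly many bits from at most two modalities, and each bit occurs in boundedly many equations.

For every equation and every modality involved in it, add a variable in that modality which records that modality's bits in the equation. Each equation is now a constraint on at most two variables. So is each requirement that a record, or one of the covariates $a_k,h_k$, agree with a bit. The constraint graph has bounded degree, and every added variable is a function of bits in its own modality.

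Encode the state of every variable other than $a_k,h_k$ as the absolute value $|x_j|\in\{1,\dots,q\}$ of a covariate, where $q$ depends only on the design. Count any unused level of any covariate as a violated constraint. Take $L=\lfloor cp\rfloor$ with $c$ small, and fill the remaining positions with variables having a single state. For $\zeta=\pm1$, define

$$
P_\zeta(x)\propto\exp\Big\{\lambda\zeta\sum_r\omega_r-\lambda'\,\#(\text{violated constraints})\Big\},
$$

where each $\omega_r$ is read from its digits. The first term is a sum of single-site potentials, so this is a pairwise model of bounded degree.

When all constraints hold, $\sum_r\omega_r=R2^L+z$. Letting $\lambda'\to\infty$ and then $\lambda\to\infty$, the law $P_\zeta$ tends to that of the shared execution given $z=\zeta$, with independent fair signs on the encoded variables.

For all $\lambda,\lambda'$, sign symmetry makes each encoded variable centered and uncorrelated with every other covariate. In the limit its variance lies in $[1,q^2]$. The limiting covariance of $U$ is within $C2^{-L}$ of a fixed positive definite matrix. Thus, for $\Gamma\ge\Gamma_0$ and large finite $\lambda,\lambda'$, both models belong to $\mathcal G$ and are within $2^{-L}$ of their limits.

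The two samples are at distance at most $CN2^{-L}$, while the coefficients of the $h_k$ are $0$ in one model and $\epsilon$ in the other. Hence $N^*(\mathcal G)\ge c2^L$. ∎

### A.5 | Shared computation with bounded interactions

Assume Condition 4, identify bits with spins, and put $\delta=1/\{100(2R+1)\}$.

**Lemma 3.** *There are an odd integer $D$ and $\epsilon\in(0,1/2)$ such that, for all large $L$, the following network exists. It has $O(L^2)$ layers of $L$ spins. Each spin after the input layer is the majority of $D$ spins of the preceding layer, repetitions allowed, flipped independently with probability $\epsilon$. Each spin feeds at most $D$ others. Write $\Phi(w)$ for the output on input $w$, using the same flips for all $w$, and put $F=\Phi(1,\dots,1)$. For every $w$, each of the following fails with probability at most $2^{-L}$:*

*(i) $\Phi(w)\in\{F,-F\}$;*

*(ii) $\Phi(w)=F$, provided $w$ has at most $L/100$ negative entries;*

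*(iii) $F$ has at most $\delta L$ negative entries.*

*Proof.* Wire each layer by $D$ independent uniform permutations. We first average over the wiring. Call a layer *good* if it has at most $L/100$ negative entries.

*Stability.* After a good layer, a spin can be negative only if it is flipped or at least $D/2$ of its inputs are negative. A uniform permutation sends $n$ specified positions to negative entries with probability at most $100^{-n}$. So $n$ specified spins are all negative with probability at most $(\epsilon+5^{-D})^n$. More than $\delta L$ are negative with probability at most $2^L(\epsilon+5^{-D})^{\delta L}$. This is at most $2^{-5L}$ for large $D$ and small $\epsilon$.

*Coalescence.* Suppose two runs have good layers that differ in $n$ places. They can differ at a given spin of the next layer only if one input differs and, in one of the runs, at least $(D-1)/2$ other inputs are negative. This has probability at most $2D5^{-(D-1)}n/L\le n/(2L)$. So the probability that both runs stay good for $6L$ layers and still differ is at most $L2^{-6L}$.

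*Escape.* Let $\bar w_i$ be the mean spin in layer $i$. The majority of $D$ independent signs with mean $s\ge0$ has mean at least $(3s-s^3)/2$, its value for $D=3$. For small $\epsilon$, this gives $|E(\bar w_{i+1}\mid\text{past})|\ge|\bar w_i|$ whenever $|\bar w_i|<0.98$. The flips contribute conditional variance at least $2\epsilon/L$. Hence $\bar w_i^2-2\epsilon i/L$ is a submartingale until $|\bar w_i|\ge0.98$.

From any start, the expected time to reach that set is therefore at most $L/(2\epsilon)$. By Markov's inequality and repetition, it is reached within $5L\lceil L/\epsilon\rceil$ layers except with probability $2^{-5L}$. At that time the layer or its negative is good.

Use $5L\lceil L/\epsilon\rceil+6L$ layers. The dynamics commute with a global sign change, so each of (i)–(iii) fails with averaged probability at most $CL^22^{-5L}$. The sum of these probabilities over all $w$ is below $2^{-L}$, so some fixed wiring works. ∎

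By (iii), some coordinate of $F$ has mean at least $1/2$. Fix one and call it the *tap*.

The next representation is known; see Bresler et al. (2019).

**Lemma 4.** *Every positive function of finitely many spins $\sigma$ is proportional to a finite product of factors $\cosh(b+w^\top\sigma)$.*

*Proof.* For a set $S$ of $n\ge1$ spins, choose $b$ at which the $n$th derivative of $\log\cosh$ is nonzero. The coefficient of $\prod_{i\in S}\sigma_i$ in $\log\cosh(b+\lambda\sum_{i\in S}\pm\sigma_i)$ is $\pm\lambda^n\{(\log\cosh)^{(n)}(b)+o(1)\}$ as $\lambda\to0$. It thus takes all small values, and a sum of copies attains any value. Match the multilinear coefficients of the logarithm of the given function in decreasing order of $|S|$. ∎

*The logical network.* In the shared execution, let each pair $(d_{rr'},d'_{rr'})$ be generated in a modality of $M_r\cap M_{r'}$. That modality tosses $d_{rr'}$ and computes $d'_{rr'}$ from $d_{rr'}$, $a_r$ and $b_{r'}$. If it lies in $A_{r''}$, then $r''\notin\{r,r'\}$, so all four bits belong to $Z_{r''}$. Compute each output directly from its $R$ shares.

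The execution is now an acyclic network of nodes with bounded fan-out. Each node is a coin or a function of at most $2R$ parents, and output nodes have no children. The values of every node located in $A_r$, and of its parents, are functions of $(Z_r,u_{A_r})$.

*The spin network.* Take $L$ odd. Replace each node by a *module* in the same modality, consisting of a copy of the network in Lemma 3. For a coin, the input layer consists of independent fair spins. For another node, it is obtained by applying the node's function coordinatewise to the parents' output layers, with independent $\epsilon$-flips.

The joint law of these spins is a product of positive factors from a fixed finite list. Apply Lemma 4 to each factor, and write each hyperbolic cosine as a sum over one auxiliary spin in the module's modality. The result is an Ising model with bounded degree, bounded fields, and interactions from a fixed finite set. Given the original spins, the auxiliary spins are independent, and each depends only on the spins of its factor.

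Let $F_g$ be the vector $F$ of module $g$. Define the *value* of $g$ as the sign of the inner product of its output with $F_g$. Call $g$ *clean* if its input layer has at most $\delta L$ flips and (i)–(iii) hold for that layer and its negative. Given all earlier modules, $g$ is clean except with probability $C2^{-L}$.

If a non-coin module and its parents are clean, its input layer is wrong in at most $(2R+1)\delta L=L/100$ places. Its value is then the correct function of its parents' values.

For a coin module with input $w$ and value $v$, the map $w\mapsto-w$ shows that $v$ is fair and independent of the pair formed by $vw$ and the flips. Call this pair the module's *noise*. For other modules the noise consists of the flips.

*The ideal network.* On the same probability space, keep the coin values, compute all other node values $v_g$ exactly, and overwrite each module's output by $v_gF_g$ before it is used. The real and ideal networks coincide when all real modules are clean. The ideal network has the following property.

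**(P)** The tap of output $i$ equals $u_ie_i$, where the $e_i$ are independent, identically distributed signs with mean at least $1/2$, independent of the circuit's coins. Given those coins and $e$, the law of the spins located in $A_r$ depends only on $(u_{A_r},e_{A_r})$.

Indeed, those spins are generated from $(Z_r,u_{A_r})$, the noise of non-output modules, and the noise of output modules in $A_r$. The noise is independent across modules and independent of all node values, and Lemma 1 applies to $Z_r$.

### A.6 | Proof of Theorem 3(b)

Let $N$ be large and let $L$ be the least odd integer above $4\log_2N$. For a small constant $c_1$, put

$$
t=c_1N^{-1/2},\qquad I=\lceil2t^{-2}\log N\rceil,\qquad \gamma=\tfrac12Ee_i\in[\tfrac14,\tfrac12].
$$

The circuit has a *trunk*, which draws a fair sign $z$ and a vector $\phi$ of fixed dimension, and *branches* $0,\dots,I$. Each branch reads the shares of $(z,\phi)$ through copy nodes located with the players, and uses fresh coins.

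We attach new fair spins to each branch. For $\zeta=\pm1$, the law $P_\zeta$ is obtained by reweighting the spin network by $\prod_{j=0}^IW_j$, where $W_j$ involves only the taps $\tau$ and the new spins of branch $j$. Since $1+s/2$ is proportional to $e^{s\operatorname{artanh}(1/2)}$ for $s=\pm1$, the weights below preserve the Ising form.

**Step 1: Branch 0 masks a coefficient.** Its new spins are $v=(v_1,v_2)$, where $v_1$ is the response and $v_2$ is a covariate. It addresses two outputs $u_k=(u_{k1},u_{k2})$ to each modality. Put

$$
W_0=e^{bv_1v_2\mathbf 1\{\zeta=1\}}\prod_{k=1}^K\prod_{i=1}^2(1+v_i\tau_{ki}/2),\qquad \chi_v(u_k)=\prod_{i=1}^2(1+\gamma v_iu_{ki}).
$$

The transform $\hat Q(\sigma)=\sum_uQ(u)\prod_k\chi_{\sigma_k}(u_k)$, with $\sigma_k\in\{\pm1\}^2$, is invertible in each coordinate. Let $Q_-$ be uniform, so that $\hat Q_-=1$. Define $\hat Q_+(\sigma)=e^{-bv_1v_2}$ if $\sigma_k=v$ throughout some $M_r$, and $\hat Q_+(\sigma)=1$ otherwise. Condition 4 makes such a $v$ unique.

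For a small constant $b>0$, uniformly in $\gamma$, the function $Q_+$ is positive. Branch 0 draws $u$ from $Q_z$, normalized. Inverting the transform in the coordinates of $A_r$ gives

$$
e^{bv_1v_2}\sum_{u_{M_r}}Q_+(u)\prod_{k\in M_r}\chi_v(u_k)=\sum_{u_{M_r}}Q_-(u)\prod_{k\in M_r}\chi_v(u_k). \tag{6}
$$

Thus, when $z=\zeta$ and $\tau=ue$, the reweighted law of $(v,u_{A_r},e_{A_r})$ is the same for both values of $\zeta$.

**Step 2: The other branches force $z=\zeta$.** For each $r$, branch $j\ge1$ has a new spin $x_r$ and an output $u_r$, both in modality $k(r)$, and an output $u_{rk}$ in each modality $k\in M_r$. Put

$$
W_j=\prod_{r=1}^R\Big\{(1+\tau_r/2)\,e^{\zeta tx_r}\prod_{k\in M_r}(1+x_r\tau_{rk}/2)\Big\}.
$$

The coordinates of $\phi$ are named $s_r,\ell_r$ for $r<R$, and $\omega_{rk}$ for all $r$ and $k\in M_r\setminus\{k(r)\}$. They are independent, each the median of five uniform variables on $[-c_2,c_2]$. Each has density proportional to $(c_2^2-s^2)_+^2$, whose square root is Lipschitz. Define

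$$
s_R=(2R+1)zt-\sum_{r<R}s_r,\qquad \ell_R=-\sum_{r<R}\ell_r,\qquad H_r=\operatorname{artanh}(s_r)-zt,
$$

$$
\omega_{r,k(r)}=H_r-\sum_{k\in M_r\setminus\{k(r)\}}\omega_{rk},\qquad \lambda_r=\ell_r-\log\cosh(H_r+zt)+\sum_{k\in M_r}\log\cosh\omega_{rk}.
$$

Given $(z,\phi)$, the outputs are independent signs with $Eu_{rk}=\tanh(\omega_{rk})/\gamma$ and $Eu_r=(e^{\lambda_r}-1)/\gamma$. These means lie in $[-1,1]$ for a small constant $c_2$ and large $N$. When $\tau=ue$,

$$
E(W_j\mid z,\phi)=\prod_r\frac{e^{\lambda_r}\cosh(H_r+\zeta t)}{\prod_{k\in M_r}\cosh\omega_{rk}}
=\begin{cases}1,&z=\zeta,\\[2pt] \prod_r(\cosh2t-zs_r\sinh2t)\le e^{-t^2},&z=-\zeta.\end{cases} \tag{7}
$$

For the inequality, the logarithm of the product is at most $2Rt^2-(2R+1)t\tanh2t\le-t^2$.

The circuit represents each coordinate of $\phi$ by its first $L$ binary digits within $[-c_2,c_2]$. Every bit string therefore encodes an admissible pair $(z,\phi)$. Each branch evaluates the elementary functions above and samples its outputs with total variation error $C2^{-L}$, using at most $L^C$ gates.

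The whole model has at most $IL^C\le N(\log N)^C$ spins. If this is at most $p/K$, adding isolated spins gives two laws $P_\pm\in\mathcal I$ for $\Gamma\ge\Gamma_0$. The coefficient of $v_2$ is $b$ in one and $0$ in the other.

**Step 3: Reweighting does not make failures likely.** Let $\tilde P_\zeta$ be the same reweighting of the ideal network. Condition on all randomness of the trunk, including the unused digits of $\phi$. The branches are then independent, and $1/C\le W_j\le C$. Let $m_j$ be the conditional mean of $W_j$.

After reweighting, the trunk has density proportional to $\prod_jm_j$. The branches remain conditionally independent, each with conditional density at most $C$ relative to its original law.

Put $\eta=L^C2^{-L}$, so that $I\eta\le N^{-2}$ for large $N$. Consider the real network with an arbitrary trunk configuration, clean or not. The values of the copy modules of branch $j$ encode some admissible pair $(z',\phi')$. This pair is independent of the branch's coins and of the noise in its output modules. Unless a module of the branch is unclean, its taps are $ue$, with $u$ computed from $(z',\phi')$. Hence (7) gives

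$$
m_j\le1+\eta\qquad(j\ge1)
$$

for every trunk configuration. If the trunk is clean and $z=\zeta$, an event of probability at least $1/3$, then also $m_j\ge1-\eta$. The same bounds hold in the ideal network.

In both networks the reweighted trunk density is therefore at most $C$. So the event that some real module is unclean has probability $O(I\eta)$ under both $P_\zeta$ and $\tilde P_\zeta$. Outside this event the spins and weights agree. Hence the total variation distance between $P_\zeta$ and $\tilde P_\zeta$ is $O(N^{-2})$.

By (7), we also have $\tilde P_\zeta(z=-\zeta)\le C(e^{-t^2}+\eta)^I=O(N^{-2})$. On $\{z=\zeta\}$, the ideal product $\prod_jm_j$ is constant up to a factor $1+O(I\eta)$. Consequently, up to total variation error $O(N^{-2})$, the variables $u$, $e$ and the new spins have the following *reference law*: $z=\zeta$, the vector $\phi$ has its original law, and given $\phi$ the branches are independent with their exact reweighted laws.

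**Step 4: Each pattern carries little information.** The weights depend only on $u$, $e$ and the new spins. By (P), the ideal observation in pattern $r$ is generated from $(u_{A_r},e_{A_r})$ and the observed new spins by a kernel that does not depend on $\zeta$. It suffices to compare these variables under the two reference laws.

Branch 0 is independent of the others and contributes nothing, by (6). In a branch $j\ge1$, all variables indexed by $r$ are located in $M_r$ and are not observed.

For $r'\ne r$, averaging over a missing tap $\tau_{r'k}$ produces the factor $1+x_{r'}\tanh\omega_{r'k}$, which is proportional to $e^{x_{r'}\omega_{r'k}}$. By Condition 4 there is a missing tap, at some $k\in M_r\cap M_{r'}$. The field $\zeta t$ can thus be absorbed into it. Define $\omega'_{r'k}=\omega_{r'k}+\zeta t$ for one such $k$, and $\omega'_{r'k}=\omega_{r'k}$ for the others. Given $\phi$, the observed law of the branches is then a fixed function, not depending on $\zeta$, of

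$$
\vartheta=\Big((\omega'_{r'k})_{r'\ne r,\;k\in M_{r'}},\ (\lambda_{r'})_{r'\ne r},\ (\omega_{rk})_{k\in M_r\setminus\{k(r)\}}\Big).
$$

The map $\phi\mapsto\vartheta$ is smooth and has an explicit inverse. From $\vartheta$ we recover $s_{r'}=\tanh(\sum_k\omega'_{r'k})$ and $\ell_{r'}$ for $r'\ne r$. The identities $\sum_{r'}s_{r'}=(2R+1)\zeta t$ and $\sum_{r'}\ell_{r'}=0$ then give $s_r$ and $\ell_r$. Both maps are jointly smooth in their argument and in $\zeta t$.

By the change of variables formula, the square root of the density of $\vartheta$ is Lipschitz in $\zeta t$ and is supported in a fixed bounded set. The squared Hellinger distance between its laws for $\zeta=\pm1$ is therefore at most $Ct^2$, with $C$ independent of $c_1$. The same bound holds for one observation under the reference laws.

Squared Hellinger distance is subadditive over independent subjects. Restoring the errors from Step 3, the two full samples are at total variation distance at most

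$$
(CRNt^2)^{1/2}+O(N^{-1})<1/3
$$

for small $c_1$ and large $N$. Hence $N^*(\mathcal I)>N$ whenever $N$ is large and $N(\log N)^C\le p/K$. This gives $N^*(\mathcal I)\ge p/(\log p)^C$. ∎
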